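\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}
\newtheorem{qu}[thm]{Question}

\title{Exponential improvements of the Gilbert--Varshamov bound for hopping cyclic codes over large alphabets and sparse optical orthogonal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hopping cyclic code (HCC) of length $n$ is a possibly non-linear cyclic code all of whose orbits have size $n$. An optical orthogonal code (OOC) is a binary HCC of constant weight. For minimum distance linear in $n$, Zhang, Shangguan, and Ge proved that these codes can exceed the Gilbert--Varshamov (GV) bound by a factor of order $n$, and asked whether an exponential factor is possible.

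We show that it is. For HCCs we gain a factor $e^{\Omega(n)}$ on an interval of relative distances for every alphabet size $q\ge46$, and on any prescribed compact subinterval of $(0,1)$ when $q$ is large enough. For OOCs we gain such a factor on an interval of relative distances for every sufficiently small relative weight. Both results come from a comparison theorem, valid for every fixed alphabet and for relative distances bounded away from zero and from the Plotkin point: if generic codes exceed the GV bound by a factor $F$, then HCCs exceed it by an explicit positive power of $F$, up to a factor polynomial in $n$. OOCs compare with constant weight codes in the same way. The proofs use a weak marker sequence, a random ordering of the coordinates, and the method of types.
\end{abstract}

\section{Introduction}

Over large alphabets, algebraic geometry codes are exponentially larger than the codes promised by the Gilbert--Varshamov (GV) bound. This paper shows that an exponential advantage survives when the code is required to be closed under cyclic shifts, provided that it is allowed to be non-linear.

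We first fix some notation. Write $[q]=\{0,\ldots,q-1\}$, and let $d(\vx,\vy)$ be the Hamming distance. An \emph{$(n,M,d)_q$-code} is a set of $M$ words of $[q]^n$ with pairwise distances at least $d$. A binary such code whose words all have weight $w$ is an \emph{$(n,M,d;w)$-code}. The largest possible values of $M$ are denoted by $A_q(n,d)$ and $A(n,d;w)$. Put $\pi_i\vx=(x_{i+1},\ldots,x_{i+n})$, with indices modulo $n$. A code is a \emph{hopping cyclic code} (HCC) if, for each codeword $\vx$, the words $\pi_0\vx,\ldots,\pi_{n-1}\vx$ are $n$ different codewords. An $(n,M,d;w)$-code which is an HCC is an \emph{optical orthogonal code} (OOC). As in \cite{ZSG}, the size $M$ counts words and not orbits.

\subsection{Known GV-type bounds}

\paragraph{Generic codes}
The GV bound \cite{Gil,Var} reads
\[
A_q(n,d)\ge G_q(n,d):=\frac{q^n}{Vol_q(n,d-1)},\qquad Vol_q(n,t)=\sum_{i\le t}\binom ni(q-1)^i .
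\]
For $d/n$ bounded away from $0$ and $1-1/q$, a further factor $\Omega(n)$ was gained by Jiang and Vardy \cite{JV} for $q=2$ and by Vu and Wu \cite{VW} for all $q$. The same factor has recently been obtained for linear codes \cite{YZ,Sag}. Tsfasman, Vl\u{a}du\c{t}, and Zink \cite{TVZ} showed how to gain an exponential factor, on an interval of relative distances, over fields of square order $q\ge49$. Zinoviev and Litsyn \cite{ZL} extended this to all $q\ge46$.

\paragraph{Non-linear cyclic codes}
Haviv, Langberg, Schwartz, and Yaakobi \cite{HLSY} reached the GV rate with binary cyclic codes of prime length, and Niu, Xing, and Yuan \cite{NXY} did so with HCCs over any alphabet. To our knowledge the best bound so far is that of Zhang, Shangguan, and Ge \cite{ZSG}, who found $(n,M,d)_q$-HCCs with
\begin{equation}\label{eq:ZSG1}
M\ge cn\cdot G_q(n,d)\qquad\text{for }\ \tau\le d/n\le1-1/q-\ee,
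\end{equation}
where $c=c(q,\tau,\ee)>0$.

\paragraph{Constant weight codes}
Here the GV-type bound, due to Levenshtein \cite{Lev}, is
\[
A(n,d;w)\ge G(n,d;w):=\frac{\binom nw}{Vol(n,d-1;w)},\qquad Vol(n,t;w)=\sum_{i\le t/2}\binom wi\binom{n-w}i .
\]
For $w$ and $d$ linear in $n$, Kim, Liu, and Tran \cite{KLT} gained a factor $\Omega(n)$. For certain small relative weights, Ericson and Zinoviev \cite{EZ} gained an exponential factor by concatenating algebraic geometry codes.

\paragraph{Constant weight non-linear cyclic codes}
Improving on \cite{CSW,YF}, it was shown in \cite{ZSG} that there are $(n,M,d;pn)$-OOCs with
\begin{equation}\label{eq:ZSG2}
M\ge cn\cdot G(n,d;pn)\qquad\text{for }\ \tau\le d/n\le(1-\ee)p(1-p).
\end{equation}
For OOCs of fixed weight, a regime which we do not consider, see Chee \cite{Chee}.

The first open question of \cite{ZSG} asks whether the exponential gain of algebraic geometry codes has a counterpart for non-linear cyclic codes and for constant weight cyclic codes. The difficulty is that a good code gives no control over the distance from one codeword to a shift of another. Theorems~\ref{thm:hcc} and~\ref{thm:ooc} answer both parts of the question affirmatively.

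\section{Main results}\label{sec:main}

All logarithms are natural, $h(x)=-x\ln x-(1-x)\ln(1-x)$, and
\[
\kappa(\rho)=\frac{2\rho^2}{1+\rho^2}.
\]
The letter $Q$ always denotes the square of a prime power. Terms $o(1)$ refer to $n\to\infty$ and are uniform in $d$.

\subsection{Hopping cyclic codes}

Our first result replaces the factor $cn$ in \eqref{eq:ZSG1} by an exponential one. Define
\[
\Gamma_{q,Q}(\delta)=h(\delta)+\delta\ln\frac{q-1}{Q}-\frac{\ln Q}{\sqrt Q-1}-\ln\frac{\max\{q,Q\}}{Q}.
\]

\begin{thm}\label{thm:hcc}
Fix $q\ge2$, $Q$, and $\tau,\ee\in(0,1)$. For all sufficiently large $n$ and all $d$ with $\tau\le d/n\le1-1/q-\ee$, there is an $(n,M,d)_q$-HCC with
\begin{equation}\label{eq:hcc}
M\ge e^{(\kappa(\rho)\Gamma_{q,Q}(d/n)-o(1))n}\cdot G_q(n,d),\qquad\text{where }\rho=1-\frac{qd}{(q-1)n}.
\end{equation}
In particular, one can achieve $M\ge e^{\Omega(n)}G_q(n,d)$
\begin{itemize}
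\item[{\rm(i)}] for every integer $q\ge46$, when $d/n$ lies in a non-empty open interval depending on $q$;
\item[{\rm(ii)}] in the whole range $\tau\le d/n\le1-1/q-\ee$, when $q\ge q_0(\tau,\ee)$.
\end{itemize}
\end{thm}

For example, taking $Q=q$, the gain is at least $e^{0.013n}$ for $(q,d/n)=(49,0.5)$, at least $e^{0.037n}$ for $(64,0.4)$, and at least $e^{0.157n}$ for $(256,0.3)$.

Theorem~\ref{thm:hcc} is derived from the following comparison with generic codes, which uses no algebraic structure.

\begin{thm}\label{thm:hcc-comp}
Fix $q\ge2$ and $\tau,\ee,\eta\in(0,1)$. There is a constant $c$ such that for all sufficiently large $n$ and all $d$ with $\tau\le d/n\le1-1/q-\ee$, there is an $(n,M,d)_q$-HCC with
\[
M\ge n^{-c}\left(\frac{A_q(n,d)}{G_q(n,d)}\right)^{\kappa(\rho)-\eta}G_q(n,d),\qquad\text{where }\rho=1-\frac{qd}{(q-1)n}.
\]
\end{thm}

\begin{rem}\label{rem:iff}
In this range $\kappa(\rho)\ge\rho^2\ge\ee^2$, and every HCC has $M\le A_q(n,d)$. So HCCs exceed the GV bound by an exponential (respectively, superpolynomial) factor if and only if generic codes do. For $q\le45$ we obtain this equivalence but no unconditional improvement of \eqref{eq:ZSG1}.
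\end{rem}

\subsection{Optical orthogonal codes}

The results for OOCs allow relative distances up to $2p(1-p)$, twice the limit in \eqref{eq:ZSG2}. We always assume that $pn$ is an integer. Define
\[
\Lambda_{p,Q}(\beta)=h(\beta)-\beta\ln\beta-(1-\beta)\ln\frac{e}{pQ}-\frac{\ln Q}{\sqrt Q-1}-\frac{2p}{1-p}.
\]

\begin{thm}\label{thm:ooc}
Fix $p,\tau,\ee\in(0,1)$ and $Q\le1/p$. For all sufficiently large $n$ and all $d$ with $\tau\le d/n\le2(1-\ee)p(1-p)$, there is an $(n,M,d;pn)$-OOC with
\begin{equation}\label{eq:ooc}
M\ge e^{(\kappa(\rho)\Lambda_{p,Q}(\beta)-o(1))pn}\cdot G(n,d;pn),\qquad\text{where }\beta=\frac d{2pn},\quad\rho=1-\frac{\beta}{1-p}.
\end{equation}
In particular, one can achieve $M\ge e^{\Omega(n)}G(n,d;pn)$
\begin{itemize}
\item[{\rm(i)}] for $p=1/Q$ with $Q\ge81$, when $d/n$ lies in a suitable open interval around $6p/5$;
\item[{\rm(ii)}] for every fixed $p\le p_0(\ee)$, when $2p/5\le d/n\le2(1-\ee)p(1-p)$.
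\end{itemize}
\end{thm}

For example, $p=1/121$ and $d=0.98pn$ lie in the range of \eqref{eq:ZSG2}, and there the gain is at least $e^{0.014pn}$. The underlying comparison holds for every $p$.

\begin{thm}\label{thm:ooc-comp}
Fix $p,\tau,\ee,\eta\in(0,1)$. There is a constant $c$ such that for all sufficiently large $n$ and all $d$ with $\tau\le d/n\le2(1-\ee)p(1-p)$, there is an $(n,M,d;pn)$-OOC with
\[
M\ge n^{-c}\left(\frac{A(n,d;pn)}{G(n,d;pn)}\right)^{\kappa(\rho)-\eta}G(n,d;pn),\qquad\text{where }\rho=1-\frac{d}{2p(1-p)n}.
\]
\end{thm}

\subsection{Outline of the proofs and relation to earlier work}

Suppose that a code has $e^{\gamma n}G$ words, where $G$ is the GV bound. After a random reordering of the coordinates, a shift of one codeword lands too close to another with probability about $1/G$. Expurgation then leaves about $G$ words, and the surplus is lost. We spend part of the surplus on making this event rarer.

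\begin{enumerate}
\item[Step 1.] Fix a \emph{marker} $\vw$ and keep the codewords that have a prescribed correlation with it. About $e^{\kappa\gamma n}G$ words remain.
\item[Step 2.] Reorder the coordinates at random. Discard the few words that are correlated with a non-trivial shift of themselves or of the marker.
\item[Step 3.] A surviving word $\vy$ is correlated with the marker, whereas a shift of a surviving word $\vx$ is not. Show that this lowers the probability that the two are close to about $e^{-\kappa\gamma n}/G$.
\item[Step 4.] Delete one word from each close pair, and take all shifts of the remaining words.
\end{enumerate}
The value of $\kappa$ balances the cost of Step 1 against the gain in Step 3.

Several ingredients have predecessors. Words close to their own shifts are also discarded in \cite{HLSY,NXY,ZSG}. Synchronizing through a correlation with a fixed sequence is the idea of the watermark codes of Davey and MacKay \cite{DM}. Step 1 is a Bassalygo--Elias averaging argument \cite{Bas}, and the counting follows the pattern of the packing lemma of Csisz\'ar and K\"orner \cite{CK}. Our marker is a discrete substitute for a Gaussian vector, and its analysis resembles that of the rounding procedure of Karger, Motwani, and Sudan \cite{KMS}. The generic codes that we feed into the comparison are those of \cite{TVZ,ZL,EZ}. What is new is the comparison itself and the resulting bounds for cyclic codes; see Table~\ref{tab}.

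\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\caption{Factors gained over the GV-type bounds. The last column applies to suitable relative distances.}\label{tab}
\centering
\begin{tabular}{|l|c|l|}\hline
 & Factor $\Omega(n)$ & Factor $e^{\Omega(n)}$\\\hline
Generic codes & \cite{JV,VW} & $q\ge46$ \cite{TVZ,ZL}\\\hline
HCCs & \cite{ZSG} & $q\ge46$ (Theorem~\ref{thm:hcc})\\\hline
Constant weight codes & \cite{KLT} & certain small $p$ \cite{EZ}\\\hline
OOCs & \cite{ZSG} & small $p$ (Theorem~\ref{thm:ooc})\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:app} gives two applications and Section~\ref{sec:tools} lists the tools. The comparison theorems are proved in Section~\ref{sec:comp}, and the exponential bounds in Section~\ref{sec:exp}. Section~\ref{sec:con} poses two questions.

\section{Applications}\label{sec:app}

An $(n,M,\lambda)_q$ \emph{frequency hopping sequence set} (FHS set) is a set of $M$ words of $[q]^n$ such that, for members $\vx,\vy$ and $0\le i<n$, the words $\vx$ and $\pi_i\vy$ agree in at most $\lambda$ positions unless $\vx=\vy$ and $i=0$. A code is \emph{$k$-weakly mutually uncorrelated} ($k$-WMU) \cite{YKGM} if no word of length $\ell$ with $k\le\ell<n$ is both a prefix of a codeword and a suffix of a codeword.

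For the parameters below, \cite{ZSG} gives such objects of size $\Omega(G_q(n,d))$.

\begin{prop}
In cases (i) and (ii) of Theorem~\ref{thm:hcc}, for all sufficiently large $n$ there is an $(n,M,d)_q$-code with $M\ge e^{\Omega(n)}G_q(n,d)$ which is an $(n,M,n-d)_q$-FHS set and is $(n-d+1)$-WMU.
\end{prop}

\begin{proof}
Take one word from each orbit of the HCC of Theorem~\ref{thm:hcc}. This divides the size by $n$. For chosen words $\vx,\vy$ and $0\le i<n$, the words $\vx$ and $\pi_i\vy$ are different codewords of the HCC unless $\vx=\vy$ and $i=0$, so they agree in at most $n-d$ positions. If the prefix of $\vx$ of length $1\le\ell<n$ is a suffix of $\vy$, then $\vx$ and $\pi_{n-\ell}\vy$ agree in at least $\ell$ positions. Hence $\ell\le n-d$.
\end{proof}

\section{Some useful lemmas}\label{sec:tools}

\subsection{The method of types}

We write $H$, $I$, and $D(\cdot\|\cdot)$ for entropy, mutual information, and relative entropy. The \emph{type} of a word $\vu\in\cU^n$ is the law of $u_j$ for a uniformly random index $j$. Such laws are called \emph{$n$-types}, and $T_P$ is the set of words of type $P$. The \emph{joint type} of $(\vu,\vv)$ is the law of $(u_j,v_j)$. The quantities $I(\vu;\vv)$ and $H(\vu|\vv)$ are computed from it.

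\begin{lem}[{\cite[Chapter 2]{CK}}]\label{lem:types}
Let $\cU$ and $\mathcal V$ be alphabets of sizes $k$ and $k'$.
\begin{itemize}
\item[{\rm(i)}] There are at most $(n+1)^k$ $n$-types on $\cU$.
\item[{\rm(ii)}] Every $n$-type $P$ on $\cU$ satisfies $(n+1)^{-k}e^{nH(P)}\le|T_P|\le e^{nH(P)}$. A word of $n$ independent samples from $P$ lies in $T_P$ with probability at least $(n+1)^{-k}$.
\item[{\rm(iii)}] For $\vu\in\cU^n$ and $\vv\in\mathcal V^n$, the number of $\vu'$ such that $(\vu',\vv)$ has the same joint type as $(\vu,\vv)$ lies between $(n+1)^{-kk'}e^{nH(\vu|\vv)}$ and $e^{nH(\vu|\vv)}$.
\end{itemize}
\end{lem}

\subsection{Standard inequalities}

Besides the data processing inequality, we use the following facts.

\begin{lem}\label{lem:ineq}
Let $J,R$ be laws on a finite set, with $J=0$ wherever $R=0$.
\begin{itemize}
\item[{\rm(i)}] $\frac12\|J-R\|_1^2\le D(J\|R)\le\sum_{a:R(a)>0}(J(a)-R(a))^2/R(a)$.
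\item[{\rm(ii)}] $D(J\|R)\ge\E_J\Phi-\ln\E_Re^{\Phi}$ for every real function $\Phi$.
\item[{\rm(iii)}] A random variable $B\in\{-1,1\}$ satisfies $\E e^{\lambda(B-\E B)}\le e^{\lambda^2/2}$ for every real $\lambda$.
\end{itemize}
\end{lem}

In (i), the lower bound is Pinsker's inequality and the upper bound follows from $\ln x\le x-1$. Part (ii) is Jensen's inequality applied to $\E_J\ln(e^\Phi R/J)$. Part (iii) is Hoeffding's lemma.

\subsection{Algebraic geometry codes of every length}

We need the bound of \cite{TVZ} for all large lengths, and not just along a subsequence.

\begin{lem}\label{lem:AG}
For fixed $Q$ and $1\le d\le n$,
\[
\frac1n\ln A_Q(n,d)\ge\Big(1-\frac dn-\frac1{\sqrt Q-1}\Big)\ln Q-o(1).
\]
\end{lem}

\begin{proof}
By \cite[Section 3.3]{EHK}, there are curves over $\mathbb F_Q$ with genera $g_i\to\infty$ and $N_i$ rational points such that $\liminf N_i/g_{i+1}=\sqrt Q-1$. Let $i$ be the least index with $N_i>n$. Then $N_{i-1}\le n$, so $g_i\le(1+o(1))n/(\sqrt Q-1)$. Fix a rational point $P_0$ on the $i$-th curve, and evaluate the Riemann--Roch space of $(n-d)P_0$ at $n$ other rational points. The resulting code has distance at least $d$ and dimension at least $n-d+1-g_i$.
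\end{proof}

\section{Proofs of Theorems~\ref{thm:hcc-comp} and~\ref{thm:ooc-comp}}\label{sec:comp}

We treat both theorems together by working in a single type class. Fix $q\ge2$ and $\tau,\ee,\eta\in(0,1)$. In this section, implied constants depend only on these four parameters, and $n$ is large in terms of them. Let $\mu$ be an $n$-type on $[q]$, and suppose that
\[
\tau\le d/n\le\theta-\ee,\qquad\text{where }\theta=1-\sum_a\mu(a)^2 .
\]
Let $A$ be the largest size of a code in $T_\mu$ with distance at least $d$. Let $V$ be the number of words of $T_\mu$ within distance $d-1$ of a given word of $T_\mu$. Put
\[
G=\frac{|T_\mu|}V,\qquad\gamma=\frac1n\ln\frac AG,\qquad\rho=1-\frac d{\theta n},\qquad\kappa=\kappa(\rho),\qquad N=e^{(\kappa-\eta)\gamma n}G .
\]
The greedy algorithm gives $A\ge G\ge1$, so $0\le\gamma\le\ln q$. Also $\theta\ge\tau$ and $0<\rho\le1-\tau$.

\begin{prop}\label{prop:main}
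The set $T_\mu$ contains an $(n,M,d)_q$-HCC with $M\ge n^{-O(1)}N$.
\end{prop}

The proof needs two lemmas. The first supplies the joint type of a codeword and the marker. Its two parts give the cost of Step 1 and the gain in Step 3.

\begin{lem}\label{lem:marker}
There are an alphabet $\cW$ of size $O(1)$ and an $n$-type $P$ on $[q]\times\cW$, with first marginal $\mu$, for which the following hold.
\begin{itemize}
\item[{\rm(i)}] If $(X,W)$ has law $P$, then $I(X;W)\le(1-\kappa+\eta)\gamma+O(\frac{\ln n}n)$.
\item[{\rm(ii)}] Let $(X,W)$ and $(X',W')$ be jointly distributed, each with law $P$. If $\Pr[X\ne X']\le d/n$, $I(W;X')\le s$, and $I(W';X)\le s$, then
\[
I(X,W;X',W')\ge I(X;X')+(\kappa-\eta)\gamma-O(s+1/n).
\]
\end{itemize}
\end{lem}

\begin{proof}
Define $t\ge0$ by $t^2/2=(1-\kappa)\gamma$. Since $1-\kappa=(1-\rho^2)/(1+\rho^2)$, we have
\begin{equation}\label{eq:balance}
\frac{\rho^2t^2}{1-\rho^2}=\kappa\gamma .
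\end{equation}
For $a\in[q]$ let $\phi(a)=(e_a-\mu)/\sqrt\theta\in\mathbb R^q$, where $e_a$ is the $a$-th unit vector. If $X$ and $X'$ both have law $\mu$, then
\begin{equation}\label{eq:phi}
\E\phi(X)=0,\qquad\E|\phi(X)|^2=1,\qquad\E\langle\phi(X),\phi(X')\rangle=1-\frac{\Pr[X\ne X']}\theta .
\end{equation}

Put $L=\lceil8\ln q/(\tau\eta)\rceil$ and $\xi_b(a)=t\phi(a)_b/\sqrt L$ for $a,b\in[q]$. As $t^2\le2\ln q$ and $\phi(a)_b^2\le1/\tau$, we have $\xi_b(a)^2\le\eta/4\le1/4$. Given $a$, take independent signs $B_{b,l}\in\{-1,1\}$ with mean $\xi_b(a)$, for $b\in[q]$ and $1\le l\le L$. Let $K(\cdot|a)$ be the law of the vector
\[
W=\Big(L^{-1/2}\sum_{l=1}^LB_{b,l}\Big)_{b\in[q]} .
\]
Its range $\cW\subseteq\mathbb R^q$ has $(L+1)^q$ elements, each of norm $O(1)$ and of probability at least $4^{-qL}$. The mean of $W$ is $t\phi(a)$, and Lemma~\ref{lem:ineq}(iii) gives
\begin{equation}\label{eq:subg}
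\sum_{\omega\in\cW}K(\omega|a)\exp\Big(\langle\nu,\omega-t\phi(a)\rangle-\tfrac12|\nu|^2\Big)\le1\qquad\text{for all }\nu\in\mathbb R^q .
\end{equation}

Let $P^*(a,\omega)=\mu(a)K(\omega|a)$. For each $a$, round the numbers $nP^*(a,\omega)$ up or down while keeping their sum equal to the integer $n\mu(a)$. This gives an $n$-type $P$ with first marginal $\mu$, whose entries differ from those of $P^*$ by less than $1/n$. Every non-zero entry of $P^*$ is at least $4^{-qL}/n$. By Lemma~\ref{lem:ineq}(i) and \eqref{eq:phi},
\begin{equation}\label{eq:round}
D(P\|P^*)=O(1/n),\qquad\E_P\langle W,\phi(X)\rangle=t+O(1/n).
\end{equation}

We now prove (i). The relative entropy of a sign of mean $\xi$ with respect to a fair sign is
\[
\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}\le\frac{\xi^2}2(1+\xi^2).
\]
Under $P^*$, the vector $W$ is a function of the array $B=(B_{b,l})$. Moreover, $I(X;B)$ is at most the average relative entropy of the law of $B$ given $X$ with respect to the uniform law. Therefore
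\[
I_{P^*}(X;W)\le\frac{1+\eta}2\,L\sum_b\E\,\xi_b(X)^2=(1+\eta)\frac{t^2}2\le(1-\kappa+\eta)\gamma .
\]
Changing the argument of $x\ln x$ by $O(1/n)$ within $[0,1]$ changes its value by $O(\frac{\ln n}n)$. So replacing $P^*$ by $P$ changes the mutual information by $O(\frac{\ln n}n)$, and (i) follows.

For (ii), let $J$ be the law of $(X,W,X',W')$, and define a second law by
\[
R(a,\omega,a',\omega')=\Pr[X=a,X'=a']\,K(\omega|a)K(\omega'|a').
\]
Expanding the logarithms gives
\begin{equation}\label{eq:chain}
D(J\|R)=I(X,W;X',W')-I(X;X')+2D(P\|P^*).
\end{equation}
Set $\lambda=\rho t/(1-\rho^2)$, so that $0\le\lambda\le t/\tau=O(\sqrt\gamma)$. Let $\nu(a,a')=\lambda(\rho\phi(a)-\phi(a'))$ and
\[
\Phi_1=\langle\nu(X,X'),W-t\phi(X)\rangle-\tfrac12|\nu(X,X')|^2 .
\]
Define $\Phi_2$ by exchanging primed and unprimed variables. Under $R$, the variables $W$ and $W'$ are independent given $(X,X')$, so \eqref{eq:subg} yields $\E_Re^{\Phi_1+\Phi_2}\le1$. By Lemma~\ref{lem:ineq}(ii),
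\begin{equation}\label{eq:DV}
D(J\|R)\ge\E_J\Phi_1+\E_J\Phi_2 .
\end{equation}

Let $r=\E_J\langle\phi(X),\phi(X')\rangle$. By \eqref{eq:phi} we have $r\ge\rho$. Since $I(W;X')\le s$ and $\E\phi(X')=0$, Pinsker's inequality gives $\E_J\langle W,\phi(X')\rangle=O(\sqrt s)$. Using this together with \eqref{eq:phi} and \eqref{eq:round}, we get
\begin{align*}
\E_J\Phi_1&=\lambda tr-\frac{\lambda^2}2(1+\rho^2-2\rho r)+O\big(\lambda\sqrt s+\lambda/n\big)\\
&\ge\lambda t\rho-\frac{\lambda^2}2(1-\rho^2)-O\big(\sqrt{\gamma s}+1/n\big)\\
&=\frac{\rho^2t^2}{2(1-\rho^2)}-O\big(\sqrt{\gamma s}+1/n\big).
\end{align*}
The same bound holds for $\Phi_2$. By \eqref{eq:balance} and \eqref{eq:DV}, it follows that $D(J\|R)\ge\kappa\gamma-O(\sqrt{\gamma s}+1/n)$. For any constant $c_0$ we have $c_0\sqrt{\gamma s}\le\eta\gamma+c_0^2s/(4\eta)$. Now (ii) follows from \eqref{eq:chain} and \eqref{eq:round}.
\end{proof}

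The second lemma says that a random word of a given type is almost independent of each of its shifts, whatever the order of the shift.

\begin{lem}\label{lem:shift}
Let $P$ be an $n$-type on an alphabet of size $k$, and let $\vu$ be uniformly distributed on $T_P$. For $1\le i<n$ and $s>0$,
\[
\Pr[I(\vu;\pi_i\vu)>s]\le(n+1)^{k^2+k}e^{-ns/3}.
\]
\end{lem}

\begin{proof}
First let $U=(U_1,\ldots,U_n)$ consist of independent samples from $P$. Fix a joint type $J$ with both marginals $P$ and with mutual information $I_J>s$. Put $f(a,b)=J(a,b)/(P(a)P(b))$ for $a,b$ in the support of $P$. Then $\E f(U_j,U_{j+i})=1$ for every $j$.

For $j'\ne j$, the pairs $\{j,j+i\}$ and $\{j',j'+i\}$ meet only if $j'=j\pm i$. Hence the indices can be split into three classes $S_1,S_2,S_3$, within each of which the pairs are disjoint. By H\"older's inequality and independence,
\[
\E\prod_{j=1}^nf(U_j,U_{j+i})^{1/3}\le\prod_{l=1}^3\Big(\E\prod_{j\in S_l}f(U_j,U_{j+i})\Big)^{1/3}=1 .
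\]
When $(U,\pi_iU)$ has joint type $J$, the product on the left equals $e^{nI_J/3}$. By Markov's inequality this has probability at most $e^{-ns/3}$. Sum over the at most $(n+1)^{k^2}$ choices of $J$, and then condition on $U\in T_P$ using Lemma~\ref{lem:types}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\cW$ and $P$ from Lemma~\ref{lem:marker}. Put $\cU=[q]\times\cW$ and $k=|\cU|$, and regard a pair $(\vx,\vw)\in[q]^n\times\cW^n$ as a word over $\cU$. Let $C\subseteq T_\mu$ be a code of size $A$ and distance at least $d$.

\emph{Step 1.} Choose $\vw$ uniformly among the words whose type is the second marginal of $P$. By Lemma~\ref{lem:types}(ii) and (iii), each $\vx\in C$ satisfies $(\vx,\vw)\in T_P$ with probability at least
\[
(n+1)^{-k}e^{nH(W|X)-nH(W)}=(n+1)^{-k}e^{-nI(X;W)},
\]
where $(X,W)$ has law $P$. By Lemma~\ref{lem:marker}(i), we can fix $\vw$ so that $C_1=\{\vx\in C:(\vx,\vw)\in T_P\}$ satisfies
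\begin{equation}\label{eq:C1}
|C_1|\ge n^{-O(1)}Ae^{-(1-\kappa+\eta)\gamma n}=n^{-O(1)}N .
\end{equation}

\emph{Step 2.} Let $\sigma$ be a uniformly random permutation of the coordinates, viewed as a map on words, and put $\psi_i=\sigma^{-1}\pi_i\sigma$. Let
\[
s=3(k^2+k+2)\frac{\ln(n+1)}n .
\]
Call $\vx\in C_1$ \emph{good} if $\vu=(\vx,\vw)$ satisfies $I(\vu;\psi_i\vu)\le s$ for all $1\le i<n$. The word $\sigma\vu$ is uniform on $T_P$, and $I(\vu;\psi_i\vu)=I(\sigma\vu;\pi_i\sigma\vu)$. By Lemma~\ref{lem:shift}, $\vx$ is good with probability at least $1-n(n+1)^{-2}\ge3/4$.

If $\vx$ is good, then $I(\vx;\psi_i\vx)\le s$. By Pinsker's inequality, the joint type of $(\vx,\psi_i\vx)$ is then within $\ell_1$-distance $\sqrt{2s}$ of $\mu\times\mu$. For large $n$ this gives
\begin{equation}\label{eq:self}
d(\psi_i\vx,\vx)\ge(\theta-\sqrt{2s})n\ge d\qquad(1\le i<n).
\end{equation}

\emph{Step 3.} Say that distinct $\vx,\vy\in C_1$ \emph{collide} if both are good and $d(\psi_i\vx,\vy)<d$ for some $1\le i<n$. This relation is symmetric, because $d(\psi_i\vx,\vy)=d(\psi_{n-i}\vy,\vx)$. The following claim is proved below.

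\begin{claim}\label{claim}
There is $\zeta=n^{O(1)}/N$ such that any two distinct words of $C_1$ collide with probability at most $\zeta$.
\end{claim}

\emph{Step 4.} Let $m=\min\{|C_1|,\lceil1/(2\zeta)\rceil\}$. By \eqref{eq:C1}, $m\ge n^{-O(1)}N$. Fix $m$ words of $C_1$ before choosing $\sigma$. Among them, the expected number of good words is at least $3m/4$, and the expected number of colliding pairs is at most $\binom m2\zeta\le m/4$. Choose $\sigma$ for which the number of good words exceeds the number of colliding pairs by at least $m/2$. Deleting one word from each colliding pair leaves a set $C_2$ of at least $m/2$ good words, no two of which collide.

Consider the words $\pi_i\sigma\vx\in T_\mu$ with $\vx\in C_2$ and $0\le i<n$. For $(i,\vx)\ne(j,\vy)$ we have
\[
d(\pi_i\sigma\vx,\pi_j\sigma\vy)=d(\psi_{i-j}\vx,\vy)\ge d .
\]
If $i=j$, this is the minimum distance of $C$. If $i\ne j$ and $\vx=\vy$, it is \eqref{eq:self}. In the remaining case it holds because $\vx$ and $\vy$ do not collide. So these words form an HCC of size $n|C_2|\ge n^{-O(1)}N$ and distance at least $d$.
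\end{proof}

\begin{proof}[Proof of Claim~\ref{claim}]
Write $\vu=(\vx,\vw)$ and $\vv=(\vy,\vw)$. Define the following set, which does not depend on $\sigma$:
\[
Z=\{\vz=(\vx^*,\vw^*)\in T_P:\ I(\vz;\vu)\le s,\ \ I(\vw^*;\vy)\le s,\ \ d(\vx^*,\vy)<d\}.
\]
If $\vx$ and $\vy$ collide at the shift $i$, then $\psi_i\vu\in Z$. Indeed, the first condition holds because $\vx$ is good. The second holds because $\vy$ is good and $I(\psi_i\vw;\vy)\le I(\psi_i\vv;\vv)$. The third is the collision itself. It therefore suffices to bound $\Pr[\psi_i\vu\in Z]$.

We first bound the probability of a single $\vz\in Z$. Let $\alpha$ be a permutation of the coordinates with $\alpha\vu=\vu$. The map $\alpha\psi_i\alpha^{-1}=(\sigma\alpha^{-1})^{-1}\pi_i(\sigma\alpha^{-1})$ has the same law as $\psi_i$, so $\alpha\psi_i\vu$ has the same law as $\psi_i\vu$. These permutations $\alpha$ act transitively on the words having a given joint type with $\vu$. All such words are thus equally likely values of $\psi_i\vu$. Since $H(\vz|\vu)\ge H(P)-s$ and $e^{ns}=n^{O(1)}$, Lemma~\ref{lem:types}(iii) gives
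\begin{equation}\label{eq:point}
\Pr[\psi_i\vu=\vz]\le(n+1)^{k^2}e^{-nH(\vz|\vu)}\le n^{O(1)}e^{-nH(P)} .
\end{equation}

Next we bound $|Z|$. Given $\vz\in Z$, let $((X,W),(X',W'))$ be distributed as the joint type of $(\vz,\vv)$. Both pairs have law $P$, and
\[
\Pr[X\ne X']<d/n,\qquad I(W;X')=I(\vw^*;\vy)\le s,\qquad I(W';X)=I(\vw;\vx^*)\le I(\vu;\vz)\le s .
\]
Hence Lemma~\ref{lem:marker}(ii) gives
\[
e^{-nI(\vz;\vv)}\le n^{O(1)}e^{-nI(\vx^*;\vy)}e^{-(\kappa-\eta)\gamma n}.
\]
Every word that has the same joint type with $\vy$ as $\vx^*$ does lies in $T_\mu$ and is within distance $d-1$ of $\vy$. There are at most $V$ such words, so Lemma~\ref{lem:types}(ii) and (iii) give
\[
e^{-nI(\vx^*;\vy)}=\frac{e^{nH(\vx^*|\vy)}}{e^{nH(\mu)}}\le\frac{(n+1)^{q^2}V}{|T_\mu|}=\frac{(n+1)^{q^2}}G .
\]
Consequently every $\vz\in Z$ satisfies
\[
e^{nH(\vz|\vv)}=e^{nH(P)-nI(\vz;\vv)}\le n^{O(1)}e^{nH(P)}/N .
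\]
Split $Z$ according to the joint type with $\vv$. By Lemma~\ref{lem:types}(i) and (iii),
\begin{equation}\label{eq:Z}
|Z|\le n^{O(1)}e^{nH(P)}/N .
\end{equation}
Multiplying \eqref{eq:point} by \eqref{eq:Z} and summing over the $n-1$ values of $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hcc-comp}]
Let $\rho$ be as in the theorem. Since $A_q(n,d)\ge G_q(n,d)$, decreasing $\eta$ only strengthens the statement. We may thus assume $\eta\le\ee^2$, so that $a:=\kappa(\rho)-\eta$ lies in $[0,1]$.

Choose $\mu$ with $n\mu(b)\in\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$ for all $b$. This type has the largest class, so $|T_\mu|\ge(n+1)^{-q}q^n$. As $V\le Vol_q(n,d-1)$, we get $G\ge(n+1)^{-q}G_q(n,d)$. Intersecting $T_\mu$ with a random translate (modulo $q$) of an optimal code gives $A\ge(n+1)^{-q}A_q(n,d)$.

Here $\theta=1-1/q-O(n^{-2})$. For large $n$, Proposition~\ref{prop:main} therefore applies with $\ee/2$ and $\eta/2$ in place of $\ee$ and $\eta$, and $\kappa(1-\frac d{\theta n})-\eta/2\ge a$. Since $A\ge G$, it gives an HCC with
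\[
M\ge n^{-O(1)}A^aG^{1-a}\ge n^{-O(1)}A_q(n,d)^aG_q(n,d)^{1-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ooc-comp}]
Take $q=2$ and $\mu=(1-p,p)$. Then $T_\mu$ is the set of words of weight $pn$, and we have $\theta=2p(1-p)$, $A=A(n,d;pn)$, and $G=G(n,d;pn)$. Apply Proposition~\ref{prop:main} with $\ee\theta$ in place of $\ee$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:hcc} and~\ref{thm:ooc}}\label{sec:exp}

We now combine Lemma~\ref{lem:AG} with the comparison theorems. The estimates for generic codes are in essence those of \cite{ZL,EZ}. We derive them here in the form that we need.

\begin{proof}[Proof of Theorem~\ref{thm:hcc}]
If $q\ge Q$, then $A_q(n,d)\ge A_Q(n,d)$. If $q<Q$, intersecting $[q]^n$ with a random translate of a $Q$-ary code gives $A_q(n,d)\ge(q/Q)^nA_Q(n,d)$. With $\delta=d/n$, the last term of $Vol_q(n,d-1)$ shows that
\[
\frac1n\ln G_q(n,d)\le\ln q-h(\delta)-\delta\ln(q-1)+o(1).
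\]
In both cases Lemma~\ref{lem:AG} yields
\[
\Gamma_{q,Q}(\delta)-o(1)\le\frac1n\ln\frac{A_q(n,d)}{G_q(n,d)}\le\ln q .
\]
Theorem~\ref{thm:hcc-comp} now gives \eqref{eq:hcc} up to a factor $q^{-\eta n}$. Since $\eta>0$ is arbitrary, \eqref{eq:hcc} follows.

For (i), put $\delta_0=(q-1)/(Q+q-1)$, which lies in $(0,1-1/q)$. Then
\[
\Gamma_{q,Q}(\delta_0)=\ln\frac{Q+q-1}{\max\{q,Q\}}-\frac{\ln Q}{\sqrt Q-1}.
\]
By continuity, it suffices to find $Q$ with
\begin{equation}\label{eq:cond}
\frac{Q+q-1}{\max\{q,Q\}}>Q^{1/(\sqrt Q-1)} .
\end{equation}
The left side increases in $q$ for $q\le Q$ and decreases afterwards. So only the endpoints of each range below need to be checked.
\begin{center}
\begin{tabular}{c|c|c|c}
range of $q$&$Q$&left side at least&right side at most\\\hline
$46$--$52$&$49$&$1.918$&$1.913$\\
$53$--$77$&$64$&$1.8125$&$1.8115$\\
$78$--$190$&$121$&$1.63$&$1.62$\\
$191$--$1024$&$529$&$1.35$&$1.33$
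\end{tabular}
\end{center}
For $q>1024$, let $Q$ be the least power of $4$ with $Q\ge q$. Then the left side of \eqref{eq:cond} is at least $5/4$, and the right side is at most $4096^{1/63}<1.15$.

For (ii), let $Q$ be the least square of a prime with $Q\ge q$. By the prime number theorem $Q/q\to1$ as $q\to\infty$, so $\Gamma_{q,Q}\to h$ uniformly on $[0,1]$. The function $h$ is bounded away from zero on $[\tau,1-\ee]$, and $\kappa(\rho)\ge\ee^2$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ooc}]
Following Kautz and Singleton \cite{KS}, replace each symbol of a $Q$-ary code of length $pn$ by the corresponding unit vector of length $Q$, and append $n-Qpn\ge0$ zeros. All distances double, so $A(n,d;pn)\ge A_Q(pn,\lceil d/2\rceil)$. By Lemma~\ref{lem:AG},
\[
\frac1{pn}\ln A(n,d;pn)\ge(1-\beta)\ln Q-\frac{\ln Q}{\sqrt Q-1}-o(1).
\]
To bound $G(n,d;pn)$, keep only the term $i=\lfloor(d-1)/2\rfloor$ of $Vol(n,d-1;pn)$. Using $x\ln(e/x)-x^2\le h(x)\le x\ln(e/x)$ and $\ln(1-p)\ge-p/(1-p)$, we obtain
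\begin{align*}
\frac1{pn}\ln G(n,d;pn)&\le\frac{h(p)}p-h(\beta)-\frac{1-p}p\,h\Big(\frac{\beta p}{1-p}\Big)+o(1)\\
&\le(1-\beta)\ln\frac ep-h(\beta)+\beta\ln\beta+\frac{2p}{1-p}+o(1).
\end{align*}
Hence $A(n,d;pn)/G(n,d;pn)\ge e^{(\Lambda_{p,Q}(\beta)-o(1))pn}$. This ratio is at most $2^n$, and $\eta$ is arbitrary in Theorem~\ref{thm:ooc-comp}, so \eqref{eq:ooc} follows.

Let $f(\beta)=h(\beta)-\beta\ln\beta-(1-\beta)$. For $Q\ge81$ we have
\[
\Lambda_{1/Q,Q}(3/5)\ge f(3/5)-\frac{\ln81}8-\frac1{40}>0.579-0.550-0.025>0,
\]
and (i) follows by continuity.

For (ii), let $Q$ be the largest square of a prime with $Q\le1/p$. As $p\to0$ we have $pQ\to1$, so $\Lambda_{p,Q}\to f$ uniformly on $[0,1]$. The function $f$ is concave, with $f(1/5)>0.02$ and $f(1)=0$. Thus $f\ge0.02\ee$ on $[1/5,1-\ee]$. In the range of (ii), $\beta$ lies in this interval and $\kappa(\rho)\ge\ee^2$, which completes the proof.
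\end{proof}

\section{Conclusions}\label{sec:con}

For relative distances bounded away from zero and from the Plotkin point, HCCs and OOCs retain a fixed fraction of any rate advantage that their non-cyclic counterparts have over the GV bound. At suitable distances this gives exponential improvements of \eqref{eq:ZSG1} for $q\ge46$, and of \eqref{eq:ZSG2} for small $p$. We end with two questions that the method leaves open.

\begin{qu}
Can $\kappa(\rho)$ be replaced by $1$ in Theorem~\ref{thm:hcc-comp}? In particular, do non-linear cyclic codes attain the Tsfasman--Vl\u{a}du\c{t}--Zink bound itself where it lies above the GV bound?
\end{qu}

\begin{qu}
Can the factor $n^{-c}$ be removed from Theorems~\ref{thm:hcc-comp} and~\ref{thm:ooc-comp}, so that they also apply to polynomial gains?
\end{qu}

\end{document}
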